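# Which Aggregation Rules Converge under Assimilate-Contrast Effects? Convex Rules, Pairwise Rules and Oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract**—An online rating system displays a score, users react to it, and their ratings change the score. Existing convergence guarantees for this feedback under assimilate-contrast effects require the users' bias to be a contraction. An operator cannot choose its users, but it can choose its aggregation rule. We ask which rules guarantee convergence however users react. We consider a finite rating scale, standard stochastic approximation weights, and a next rating whose law is an arbitrary fully supported $C^2$ function of one score. Among smooth monotone rules, and apart from an explicit family whose level sets contain saddle-shaped pieces of quadrics, we prove an exact characterization: convergence is guaranteed if and only if every level set has a convex side. Each remaining rule oscillates forever, with positive probability, for some user population. The exception is necessary, because we also prove convergence for every score defined by a smooth decreasing estimating equation over pairs of ratings. We obtain complete classifications of monotone polynomial rules and of smooth rank-weighted averages on at least four rating levels. We also show that the trimmed mean can oscillate on four or more levels. Under a mild further condition on the weights, the convergence theorems extend to populations in which some users read only the latest ratings.

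**Index Terms**—Online rating system, assimilate-contrast effects, rating aggregation, nonlinear urn, stochastic approximation

## 1 INTRODUCTION

Online rating systems compress the opinions of many users into one score. Later users see that score before they rate, and it affects what they report [3]. The effect need not be monotone. Users tend to move toward a score that is close to their own experience and away from one that is far from it, which is known as the assimilate-contrast effect [2]. The aggregation rule is therefore part of a feedback loop. A score that never settles cannot be read as an estimate of quality.

Xie et al. [1] built a probabilistic model of this loop and asked under what conditions aggregate ratings converge, with the aim of guiding the design of aggregation rules. For users who react to the aggregate, their answer is a contraction condition on the rating bias. This condition excludes multiple equilibria, and it concerns behavior that the operator does not control. Recently, Kontalexi, Gelastopoulos and Analytis [5] showed that the displayed statistic matters in itself, by comparing means and medians under specified behavioral assumptions. These works leave the design question open: *which aggregation rules make ratings converge for every user population?*

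There are two challenges. *How can convergence be proved without limiting the strength or direction of influence?* For the average, the score follows a closed one-dimensional recursion. For a general rule it does not, since two histograms with the same score can move in opposite directions. *How can failure be proved for a whole class of rules?* Users see the same number whether the score is rising or falling, so one response must drive both halves of an oscillation. Our contributions, for fully supported $C^2$ responses to a single score, are as follows.

- We prove almost sure convergence for smooth rules in which every level set has a convex side (Theorem 1). By a different argument, we prove it for pairwise rules (Theorem 2).
- We prove that a smooth monotone rule can oscillate as soon as one line segment of histograms crosses one level three times (Theorem 3). This gives a necessary and sufficient condition for smooth monotone rules outside an explicit quadric family (Theorem 4).
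- We classify smooth rank-weighted averages on at least four levels and monotone polynomial rules, without exceptions (Theorems 5 and 7). On a five-star scale, the trimmed mean can oscillate while the average of the same ratings converges (Theorem 6).
- We extend the convergence theorems to the hybrid population of [1, Section 3.3], with any proportion of users who read a fixed number of latest ratings (Theorem 8).

Section 2 presents the model, and Section 3 states the main results. Sections 4 and 5 apply them to two families of rules. Section 6 treats hybrid populations, Section 7 discusses related work, and Section 8 concludes. All proofs are in the supplement that follows the references.

## 2 ONLINE RATING MODEL

We first describe how ratings are aggregated, then how users respond, and finally the guarantee that we seek.

### 2.1 Modeling Aggregation Rules

Fix an item and a rating scale $\mathcal M=\{1,\dots,M\}$ with $M\ge3$. Let $\mathcal O$ be the simplex of distributions on $\mathcal M$, with vertices $e_1,\dots,e_M$ and relative interior $\Omega$. Derivatives and neighborhoods are taken in the affine hull of $\mathcal O$.

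As in [1], the $k$-th rating $R_k$ has a deterministic weight $\alpha_k>0$. Put $\omega_k=\alpha_k/\sum_{j\le k}\alpha_j$. Starting from any $h_0\in\mathcal O$, the weighted histogram satisfies

$$h_{k+1}=h_k+\omega_{k+1}(e_{R_{k+1}}-h_k). \tag{1}$$

We always assume the condition used in [1], which equal weights satisfy:

$$\sum_k\omega_k=\infty,\qquad \sum_k\omega_k^2<\infty. \tag{2}$$

A **rule** is a continuous function $A:\mathcal O\to\mathbb R$ that is locally Lipschitz on $\Omega$. The score is $x_k=A(h_k)$. A rule is **smooth** if it is $C^\infty$ on $\Omega$ and $DA\ne0$ there. It is **monotone** if it is smooth and

$$DA(h)(e_M-h)>0>DA(h)(e_1-h)\qquad(h\in\Omega). \tag{3}$$

Condition (3) says that a top rating raises the score and a bottom rating lowers it.

### 2.2 Modeling User Responses

A **response** is a $C^2$ map $F:\mathbb R\to\Omega$. Given the history $\mathcal H_k$,

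$$\mathbb P[R_{k+1}=m\mid\mathcal H_k]=F_m(x_k). \tag{4}$$

In [1], a user with intrinsic rating $r$, strength $s$ and initial opinion $x$ reports $r+B$. The bias $B$ has mean $s\,\Theta(x-r)$, where $\Theta$ is the assimilate-contrast function. Our $F(x)$ is the law of this report averaged over arriving users, so it includes selection bias and differences in strength. The score can be displayed by the platform, or it can be a common initial opinion that users form from the histogram. We place no restriction on the sign or size of $F'$.

### 2.3 Stability of a Rule

**Definition 1.** A rule is **stable** if $h_k$ converges almost surely for every response and all weights satisfying (2). It is **oscillatory** if there is a $C^\infty$ response such that, for all weights satisfying (2), the score $x_k$ fails to converge with positive probability.

## 3 THEORETICAL ANALYSIS

We first give two classes of stable rules, then an obstruction to stability, and then combine them.

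### 3.1 Rules That Always Converge

**Definition 2.** A rule is **one-sided** if, for every $c$, at least one of the sets $\{h\in\Omega:A(h)\le c\}$ and $\{h\in\Omega:A(h)\ge c\}$ is convex. Which one is convex may depend on $c$.

**Theorem 1.** *Every smooth one-sided rule is stable. Almost surely $h_k\to F(x_\infty)$, where $x_\infty$ is a possibly random solution of*

$$A(F(x))=x. \tag{5}$$

**Remark:** Theorem 1 covers all smooth quasiconvex and quasiconcave scores, such as the mean minus a multiple of the standard deviation. Equation (5) may have many solutions, or even an interval of them. The limit need not be the intrinsic quality. For the average, (5) reads $x=\mathbb E[r]+\mathbb E[s\,\Theta(x-r)]$.

**Definition 3.** Let $P(x)$, $x\in\mathbb R$, be symmetric $M\times M$ matrices whose entries are $C^2$ with strictly negative derivatives. Suppose that for each $h\in\mathcal O$ the equation

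$$h^{\mathsf T}P(x)h=0 \tag{6}$$

has a root, which is then unique. The rule that assigns this root to $h$ is called **pairwise**.

**Theorem 2.** *Every pairwise rule is stable, and its limit is described by (5).*

**Remark:** Every quadratic score $h^{\mathsf T}Qh$ is pairwise, with $P_{mm'}(x)=Q_{mm'}-x$. So is the smoothed Hodges–Lehmann estimator, with $P_{mm'}(x)=\tanh(((m+m')/2-x)/\sigma)$ and $\sigma>0$. The initial opinion $\sum_m m\beta_mh_m/\sum_m\beta_mh_m$ of [1], with positive $\beta_m$, is both pairwise and one-sided. Under (4), it therefore needs no contraction condition.

### 3.2 Rules That Can Oscillate

**Definition 4.** A **zigzag** consists of four points $p_1,p_2,p_3,p_4\in\Omega$, in this order on a line, such that

$$\max\{A(p_2),A(p_4)\}<\min\{A(p_1),A(p_3)\}.$$

**Theorem 3.** *Every monotone rule with a zigzag is oscillatory.*

**Remark:** An operator can test for a zigzag by evaluating the rule on mixtures of two histograms, without any user model. The response built in the proof is a worst case. We do not claim that it matches a measured population.

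### 3.3 The Characterization

Call $h\in\Omega$ a **saddle point** of a smooth rule if $D^2A(h)$ takes both signs on $\ker DA(h)$. Call the rule **exceptional** if there is a nonempty open set of saddle points, near each of which the level set through that point lies in a quadric. Here a quadric is the zero set of a nonzero polynomial of degree at most two.

**Theorem 4.** *For a monotone rule that is not exceptional, the following are equivalent:*

1. *it is stable;*
2. *it is not oscillatory;*
3. *it has no zigzag;*
4. *it is one-sided.*

**Remark:** No rule is exceptional when $M=3$. For $M\ge4$ the exception cannot be removed. Add to the mean a small multiple of a quadratic form that is indefinite on the mean-preserving directions. The resulting rule is monotone and has saddle points, so it is not one-sided. It is nevertheless stable by Theorem 2. We do not classify all exceptional rules, but the next two sections leave no undecided case within their families.

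## 4 APPLICATION I: ROBUST RATING AGGREGATION

A standard defense against outliers is to weight ratings by their rank. Write $S_m=\sum_{j>m}h_j$ and

$$A_w(h)=1+\sum_{m=1}^{M-1}w(S_m),$$

where $w$ is continuous and nondecreasing, $w(0)=0$ and $w(1)=1$. A rating at fraction $S$ from the top of the sorted list receives weight $w'(S)$.

**Theorem 5.** *Let $M\ge4$, and let $w$ be $C^\infty$ with $w'>0$ on $(0,1)$. If $w$ is convex or concave, then $A_w$ is stable. Otherwise it is oscillatory.*

**Remark:** Within this family, a stable rule may discount high ratings or low ratings, but it cannot discount both.

The $\tau$-trimmed mean has $w(S)=\min\{1,\max\{0,(S-\tau)/(1-2\tau)\}\}$. It is not smooth, so we treat it directly.

**Theorem 6.** *For every $M\ge4$ and $0<\tau<1/2$, the $\tau$-trimmed mean is oscillatory. For $M\ge5$, the response can be chosen so that the expected next rating does not depend on the score. The average $\sum_m m\,h_{k,m}$ then converges almost surely to that constant.*

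**Remark:** In this example, an audit of the expected rating would detect no social influence. The oscillation comes from changes in the shape of the rating distribution.

## 5 APPLICATION II: POLYNOMIAL SCORES

The expected value of a statistic of $d$ ratings, drawn independently from $h$, is a polynomial rule of degree at most $d$.

**Theorem 7.** *A monotone polynomial rule is stable if and only if it is one-sided or has the form $g\circ Q$, where $Q$ is a polynomial of degree at most two and $g$ is a polynomial in one variable. Otherwise it is oscillatory.*

**Remark:** By Theorem 2, the expectation of any statistic of two ratings is stable. This fails for three ratings. Their expected median is $A_w$ with $w(S)=3S^2-2S^3$, which is oscillatory for $M\ge4$ by Theorem 5.

## 6 EXTENSIONS

In the hybrid model of [1], some users react to the aggregate and others react to the latest $n$ ratings. That paper leaves general mixtures unanalyzed. Let $Y_k=(R_{k-n+1},\dots,R_k)$, and for $k\ge n$ replace (4) by

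$$\big|\mathbb P[R_{k+1}=m\mid\mathcal H_k]-p_m(x_k,Y_k)\big|\le\varepsilon_k. \tag{7}$$

Here $p:\mathbb R\times\mathcal M^n\to\Omega$ is $C^2$ in its first argument, and the $\varepsilon_k$ are deterministic. This allows any mixture of the two user types and any order-based recency weights. The error term allows strengths that stabilize as ratings accumulate.

With $x$ held fixed, $p(x,\cdot)$ defines an irreducible Markov chain on $\mathcal M^n$. Let $\pi_x$ be its stationary law.

**Theorem 8.** *Assume (2), (7), $\sum_k|\omega_{k+1}-\omega_k|<\infty$ and $\sum_k\omega_{k+1}\varepsilon_k<\infty$. Let $A$ be smooth and one-sided, or pairwise. Then almost surely $h_k\to F(x_\infty)$, where $F(x)=\sum_Y\pi_x(Y)p(x,Y)$ and $x_\infty$ solves (5).*

## 7 RELATED WORK

Zhang et al. [2] identified assimilate-contrast effects in rating data. Xie and Zhong [4] analyzed aggregation under linear herding. Xie et al. [1] introduced the framework used here. Garcin et al. [6] compared aggregation rules by informativeness, robustness and strategyproofness.

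The closest work on the choice of statistic is that of Kontalexi et al. [5]. For continuous estimates with copying, they prove that the mean converges to the population mean under linear influence, whereas the median has an interval of possible limits. We characterize a class of rules against all fully supported $C^2$ responses, and the failure that we exhibit is nonconvergence. The ordinary median is discontinuous on a finite scale and is outside our class.

Our process is a nonlinear urn [9]. Convergence for two colors goes back to Hill, Lane and Sudderth [7], and their one-dimensional reasoning also applies to the average. Particular multicolor urns are studied in [10], [11]. We use the stochastic approximation theory of [8] and the Poisson equation method of [19]. In a related setting, Liang et al. [12] study fictitious play with nonlinear evaluation functionals, and give sufficient conditions for convergence and a nonconvergent example. Our polygonal orbits follow the idea of Shapley polygons [13].

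The principle that a hypersurface meeting lines at most twice is convex or a quadric is classical; see Marchaud [14] and Bisztriczky [15]. Lemma 7 below is a case of the cubic form theorem of affine geometry [16]. We include proofs of the versions needed inside a simplex. Our contribution is the link between this geometry and convergence under feedback.

## 8 CONCLUSION

When users respond smoothly to one score, the operator can guarantee convergence through its choice of rule. Among monotone non-exceptional rules, the ones that do so are exactly the one-sided rules. Pairwise rules also do so, even without convexity. In particular, a smoothed Hodges–Lehmann score has a guarantee that the trimmed mean lacks on a five-star scale. The classification of the remaining exceptional rules is open.

---

## SUPPLEMENT: PROOFS

### A. Preliminaries

Put

$$z(h)=F(A(h))-h,\qquad z_k=z(h_k),\qquad G(x)=A(F(x))-x,$$

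and let $W_{k+1}=e_{R_{k+1}}-F(x_k)$. Then $h_{k+1}=h_k+\omega_{k+1}(z_k+W_{k+1})$. The associated differential equation is

$$\dot h=F(x)-h,\qquad x=A(h). \tag{8}$$

Its equilibria are the points $F(c)$ with $G(c)=0$.

**Lemma 1.** *Almost surely, $\sum\omega_kW_k$ converges and $h_k$ eventually lies in a fixed compact convex set $\mathcal K\subset\Omega$ containing $F(A(\mathcal O))$. For each $V\in C^2(\Omega)$, almost surely*

$$\sup_{n\ge m}\Big|V(h_n)-V(h_m)-\sum_{k=m}^{n-1}\omega_{k+1}DV(h_k)z_k\Big|\to0\qquad(m\to\infty). \tag{9}$$

*Proof.* By (2), the series is a martingale bounded in $L^2$. Put $\xi_k=\sum_{j>k}\omega_jW_j$ and $g_k=h_k+\xi_k$. Then $\xi_k\to0$ and

$$g_{k+1}=g_k+\omega_{k+1}\big(F(x_k)+\xi_k-g_k\big). \tag{10}$$

Let $f>0$ be the minimum of all coordinates of $F$ on $A(\mathcal O)$. Since $\sum\omega_k=\infty$, every coordinate of $h_k$ has lower limit at least $f$. Take $\mathcal K=\{h\in\mathcal O:\min_m h_m\ge f/2\}$.

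For (9), modify $V$ outside a neighborhood of $\mathcal K$ so that its first two derivatives are bounded. Taylor's formula leaves a tail of the convergent martingale $\sum\omega_{k+1}DV(h_k)W_{k+1}$, together with summable terms $O(\omega_{k+1}^2)$. ∎

Let $\Lambda\subset\mathcal K$ be the set of limit points of $(h_k)$. An **orbit** will mean a solution of (8) defined for all real times and lying in $\Lambda$. Interpolate the process at the times $t_k=\sum_{j\le k}\omega_j$. The first sentence of Lemma 1 and the local Lipschitz continuity of $z$ give the following standard facts [8, Sections 4–6].

- **(S1)** The set $\Lambda$ is compact and connected. If $k_n\to\infty$ and $h_{k_n}\to p$, then the process shifted by $t_{k_n}$ converges, locally uniformly on $\mathbb R$, to the unique orbit through $p$.
- **(S2)** If $\Lambda$ contains a linearly stable equilibrium, then it consists of that point.

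Write $A(\Lambda)=[a,b]$. An orbit with constant score $c$ equals $F(c)$, because this is the only bounded solution of $\dot h=F(c)-h$. Hence $a=b$ implies that $h_k\to F(a)$ and $G(a)=0$. To prove Theorems 1 and 2, it suffices to exclude $a<b$.

In both theorems $A$ is $C^2$ on $\Omega$. Choose deterministic constants $C,L>0$ such that, for $h\in\mathcal K$ and $x=A(h)$,

$$|DA(h)z(h)-G(x)|\le C|z(h)|^2,\qquad |F'(x)|\le L. \tag{11}$$

Put $\rho_0=1/(2CL)$ and $V_\pm=A\pm C|z|^2$.

**Lemma 2.** *Almost surely the following holds, with $o(1)\to0$ as $m\to\infty$ uniformly in $n$. Suppose $|z_k|\le\rho_0$ for $m\le k<n$.*

- *If $G(x_k)\ge0$ on this range, then $V_-(h_n)\ge V_-(h_m)-o(1)$.*
- *If $G(x_k)\le0$ on this range, then $V_+(h_n)\le V_+(h_m)+o(1)$.*

*Proof.* Along (8) we have $\dot z=F'(x)\dot x-z$, so

$$\dot V_-=\big(1-2C\,z\cdot F'(x)\big)\dot x+2C|z|^2.$$

The factor in parentheses lies in $[0,2]$. If $G(x)\ge0$, then $\dot x\ge-C|z|^2$ by (11), and so $\dot V_-\ge0$. Now apply (9). The second statement is symmetric. ∎

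In Sections B and C we fix a sample path on which these conclusions hold, including (9) for $V=A$, and we suppose that $a<b$.

### B. Proof of Theorem 1

Call $c\in A(\Omega)$ *lower-convex* if $\{A\le c\}\cap\Omega$ is convex, *upper-convex* if $\{A\ge c\}\cap\Omega$ is convex, and *flat* if both hold. Each property defines a relatively closed set of levels. This follows by taking intersections and increasing unions, since $DA\ne0$ makes $\{A\le c\}$ the closure of $\{A<c\}$ in $\Omega$.

Suppose $A(p)=c$, and put $\ell_p(h)=DA(p)(h-p)$. If $c$ is lower-convex, then $\ell_p\le0$ on $\{A\le c\}$ and $\ell_p<0$ on the open set $\{A<c\}$. If $c$ is flat, then $\ell_p$ and $A-c$ have the same sign throughout $\Omega$.

**Step 1: a lower-convex $c\in(a,b)$ has $G(c)\ge0$.** Otherwise $DA(p)z(p)=\ell_p(F(c))<0$ whenever $A(p)=c$. By compactness, $DA(h)z(h)<0$ for all $h\in\mathcal K$ with score in a small band around $c$. By (9) with $V=A$, the score cannot cross this band upward at late times. This contradicts $a<c<b$.

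Symmetrically, an upper-convex $c\in(a,b)$ has $G(c)\le0$. Thus $G(c)=0$ at flat levels in $(a,b)$.

**Step 2: choice of an interval.** If every level in $(a,b)$ is flat, let $(a',b')=(a,b)$. Otherwise let $(a',b')$ be a component of the non-flat levels in $(a,b)$. By connectedness, its levels all have the same type. Replacing $A$ by $-A$ and $F(x)$ by $F(-x)$ if necessary, we may assume that they are lower-convex. Then $G\ge0$ on $[a',b']$. The level $b'$ is lower-convex, and it either equals $b$ or is a flat level in $(a,b)$.

**Step 3: every $p\in\Lambda$ with $A(p)=b'$ equals $F(b')$.** First, $\ell_p(F(b'))=0$. If $b'=b$, this holds because the score along the orbit is maximal at $p$. If $b'<b$, it holds because $b'$ is flat and $G(b')=0$.

Second, $|A(h)-b'|\le C'|\ell_p(h)|$ on $\Lambda$ for some constant $C'$. It suffices to check this when $|\ell_p(h)|$ is small. Let $\tilde h$ be the projection of $h$ onto $\{\ell_p=0\}$. In the flat case $A(\tilde h)=b'$, and in the case $b'=b$ we have $A(h)\le b\le A(\tilde h)$. The bound follows from Lipschitz continuity near $\Lambda$.

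Along the orbit through $p$, therefore,

$$\Big|\frac{d}{dt}\ell_p(h)\Big|=\big|\ell_p(F(x))-\ell_p(F(b'))-\ell_p(h)\big|\le C''|\ell_p(h)|.$$

Since $\ell_p(p)=0$, Gronwall's inequality gives $\ell_p(h(t))=0$ for all $t$. The score is then constant, so $p=F(b')$.

**Step 4: the score cannot descend.** Fix $0<\rho<\rho_0/2$ with $C\rho^2<(b'-a')/4$. By Step 3 and compactness, there is $0<\epsilon<(b'-a')/8$ such that $|z_k|\le\rho$ whenever $k$ is large and $|x_k-b'|\le2\epsilon$.

The score descends across $[a'+\epsilon,b'-\epsilon]$ infinitely often. So there are arbitrarily late indices $m<n$ with $x_m=b'-\epsilon+o(1)$ and $x_n<a'+\epsilon$, such that $x_k$ lies in that interval for $m\le k<n$. Let $n'$ be the first index in $[m,n]$ with $|z_{n'}|>\rho_0$, or $n'=n$ if there is none. Lemma 2 gives

$$x_{n'}-C|z_{n'}|^2\ge b'-\epsilon-C\rho^2-o(1).$$

Since $x_{n'}\le b'-\epsilon$, we get $|z_{n'}|^2\le\rho^2+o(1)$, and hence $n'=n$. The same inequality now gives $x_n>a'+\epsilon$, a contradiction. ∎

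### C. Proof of Theorem 2

We will find a rising orbit and a falling orbit, and show that they impose incompatible signs on a double integral.

By the implicit function theorem, $A$ is $C^2$. Define

$$J(y,y')=F(y)^{\mathsf T}P(y)F(y').$$

The sign of $J(y,y)$ is that of $G(y)$. Since $P$ is symmetric and its entries decrease,

$$J(y',y)>J(y,y')\qquad\text{whenever }y'<y. \tag{12}$$

We need three observations.

**(a)** Differentiating (6) along an orbit shows that $\dot x$ has the sign of $F(x)^{\mathsf T}P(x)h$. For fixed $y$, the function $I_y(t)=e^tF(y)^{\mathsf T}P(y)h(t)$ satisfies $I_y'(t)=e^tJ(y,x(t))$ and $I_y(-\infty)=0$.

**(b)** The score of a nonconstant orbit is not constant on any time interval. Indeed, if it equals $y$ on an interval, then $h(t)=F(y)+e^{-t}v$ there. For this expression, $h^{\mathsf T}P(y)h$ is a polynomial in $e^{-t}$, so it vanishes identically. By uniqueness the expression describes the entire orbit, and boundedness forces $v=0$.

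**(c)** Call $c$ a *rest level* if some equilibrium in $\Lambda$ has score $c$. At a rest level, $\partial_2J>0$ near $(c,c)$. To see this, note that the Jacobian of (8) at $F(c)$ has eigenvalues $-1$ and $G'(c)$. Since $a<b$, (S2) gives $G'(c)\ge0$. Differentiating $F(y)^{\mathsf T}P(y+G(y))F(y)=0$ at $c$ gives

$$2\,\partial_2J(c,c)=-(1+G'(c))\,F(c)^{\mathsf T}P'(c)F(c)>0.$$

An **arrival at $c$** is a nonconstant orbit together with a time $T\in(-\infty,\infty]$ such that one of the following holds:

- $T<\infty$ and $x(T)=c$;
- $T=\infty$, $G(c)=0$, and $x(t)-c=O(e^{-3t/2})$ as $t\to\infty$.

The arrival is *from below* if $x(t)<c$ for some $t<T$, and *from above* if $x(t)>c$ for some $t<T$.

**Lemma 3.** *Every arrival at $c$ satisfies*

$$\int_{t<T,\ x(t)<y}e^tJ(y,x(t))\,dt\ge0\quad(y\le c),\qquad \int_{t<T,\ x(t)>y}e^tJ(y,x(t))\,dt\le0\quad(y\ge c).$$

*Proof.* We prove the first inequality, as the second is symmetric. Suppose that $T<\infty$ or $y<c$. Each component $(t_-,t_+)$ of the domain has $t_+<\infty$, $x(t_+)=y$ and $\dot x(t_+)\ge0$. Either $t_-=-\infty$, or $x(t_-)=y$ and $\dot x(t_-)\le0$. By (a), the component contributes $I_y(t_+)-I_y(t_-)\ge0$.

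If $T=\infty$ and $y=c$, pass to the limit $y\uparrow c$. Since $J(c,c)=0$, we have $J(y,x(t))=O(c-x(t))$ when $x(t)<y\le c$. Dominated convergence therefore applies. ∎

**Lemma 4.** *Let $c\in(a,b]$. If $c$ is not a rest level, or if $G\le0$ on some $[c-\delta,c]$, there is an arrival at $c$ from below. Symmetrically, let $c\in[a,b)$. If $c$ is not a rest level, or if $G\ge0$ on some $[c,c+\delta]$, there is an arrival at $c$ from above.*

*Proof.* We prove the first statement, taking $0<\delta<c-a$. Using late first passages above $c-1/n$, choose $m_n<m_n'$ with $m_n\to\infty$ such that

$$x_{m_n}\le c-\delta,\qquad c-\delta<x_k\le c\quad(m_n<k\le m_n'),\qquad x_{m_n'}\to c.$$

The durations $t_{m_n'}-t_{m_n}$ are bounded away from zero. Pass to a subsequence with $h_{m_n'}\to p$.

Suppose that $p$ is not an equilibrium. By (S1), its orbit has $x\le c$ just before time $0$. By (b), it is an arrival from below with $T=0$.

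Now suppose that $p$ is an equilibrium. Then $c$ is a rest level, so $G(c)=0$ and $G\le0$ on $[c-\delta,c]$. Fix a small $\rho\le\rho_0$ with $C\rho^2<\delta$. Let $j_n>m_n$ be the least index such that $|z_k|\le\rho$ for all $j_n\le k\le m_n'$. Lemma 2 gives, uniformly on this range,

$$0\le c-x_k\le C|z_k|^2+o(1).$$

This rules out $j_n=m_n+1$ for large $n$, so $|z_{j_n}|\to\rho$.

A subsequential limit of $h_{j_n}$ is thus not an equilibrium, and its orbit cannot reach $p$ in finite time. Hence $t_{m_n'}-t_{j_n}\to\infty$ along the subsequence. The limiting orbit satisfies $|z|\le\rho$ and $0\le c-x\le C|z|^2$ for all $t\ge0$.

By (11) and $G(c)=0$, we have $|\dot x|\le C'|z|^2$ there, with $C'$ independent of $\rho$. For small $\rho$,

$$\frac{d}{dt}|z|\le-|z|+L|\dot x|\le-\frac34|z|.$$

Therefore $c-x(t)=O(e^{-3t/2})$. By (b), this is an arrival from below. ∎

**A falling orbit.** Suppose that $a$ is a rest level and that $G(y)<0$ for some $y>a$ sufficiently close to $a$. Then $y$ is not a rest level, so there is an arrival at $y$ from below. By (c), $J(y,y')\le J(y,y)<0$ for $a\le y'<y$, which contradicts Lemma 3. Hence either $a$ is not a rest level or $G\ge0$ just above $a$.

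Lemma 4 now gives an arrival at $a$ from above. Denote its score by $x^{\downarrow}$ and its terminal time by $T^{\downarrow}$, and put

$$c=\sup_{t<T^{\downarrow}}x^{\downarrow}(t)\in(a,b].$$

**A rising orbit.** Suppose that $c$ is a rest level and that $G(y)>0$ for some $y<c$ sufficiently close to $c$. By (c), $J(y,y')>0$ for $y<y'\le c$. This contradicts the second inequality of Lemma 3 for $x^{\downarrow}$. So Lemma 4 applies at $c$, and gives an arrival at $c$ from below, with score $x^{\uparrow}$ and terminal time $T^{\uparrow}$.

**The contradiction.** The set

$$E=\{(s,t):s<T^{\uparrow},\ t<T^{\downarrow},\ x^{\uparrow}(s)<x^{\downarrow}(t)\}$$

is open and nonempty. Apply Lemma 3 to the rising orbit with $y=x^{\downarrow}(t)\le c$, and to the falling orbit with $y=x^{\uparrow}(s)\ge a$. Integration gives

$$\iint_Ee^{s+t}J\big(x^{\downarrow}(t),x^{\uparrow}(s)\big)\,ds\,dt\ \ge\ 0\ \ge\ \iint_Ee^{s+t}J\big(x^{\uparrow}(s),x^{\downarrow}(t)\big)\,ds\,dt. \tag{13}$$

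Both integrals converge absolutely, which justifies Fubini's theorem. Only large positive $s$ or $t$ need attention. If $T^{\uparrow}=\infty$ and $s$ is large, then $x^{\downarrow}(t)>(a+c)/2$ on $E$, so $t$ is bounded above. Both arguments of $J$ lie in $[x^{\uparrow}(s),c]$ and $J(c,c)=0$, so $J=O(e^{-3s/2})$. The case of large $t$ is symmetric, using $J(a,a)=0$.

By (12), the integrand on the right of (13) strictly exceeds the one on the left throughout $E$. This is a contradiction. ∎

### D. Proof of Theorem 3

A **loop** consists of levels $c_0<\dots<c_N$, points $u_i,d_i\in\Omega$ of score $c_i$, and targets $q_1,\dots,q_N\in\Omega$, with the following properties. Parentheses denote open segments.

- **(L1)** For $1\le i\le N$, we have $u_i\in(u_{i-1},q_i)$ and $d_{i-1}\in(d_i,q_i)$.
- **(L2)** We have $c_{i-1}<A<c_i$ on $(u_{i-1},u_i)$ and on $(d_i,d_{i-1})$. Also $A<c_0$ on $(d_0,u_0)$ and $A>c_N$ on $(u_N,d_N)$.
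- **(L3)** The rule is $C^1$ near each vertex of the closed polygon $u_0\cdots u_Nd_N\cdots d_0$, and has nonzero derivative at that vertex along both adjacent edges.

**Lemma 5.** *A rule with a loop is oscillatory. The response can be chosen with values in the affine hull of the loop.*

*Proof.* **An attracting polygon.** Fix $q_{N+1}\in\Omega$ slightly beyond $d_N$ on the ray from $u_N$. Put $q_0=u_0+\epsilon(u_0-d_0)$ with $\epsilon>0$ small. Define the step function $F^0(x)=q_i$ for $c_{i-1}<x<c_i$, where $c_{-1}=-\infty$ and $c_{N+1}=\infty$. Under (8) with $F^0$, the histogram moves straight toward its current target. The polygon is therefore a periodic trajectory that crosses each switching level transversally.

Let $o$ be the midpoint of $[d_0,u_0]$. By (L2) and (L3), a trajectory starting at $p$ near $o$ follows a nearby polygon. By the implicit function theorem, each crossing point is a $C^1$ function of the preceding one. End the lap a fixed time after the downward crossing of $c_0$, namely the time that takes $d_0$ to $o$. Call the endpoint $\Pi(p)$, so that $\Pi(o)=o$.

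The first map in this composition is $p\mapsto q_0+\lambda(p)(p-q_0)$, with $\lambda(o)=\epsilon/(\epsilon+1/2)$. Its derivative at $o$ is $\lambda(o)$ times the projection onto $\ker DA(u_0)$ along $u_0-d_0$. The last map is a homothety of ratio less than one. The other maps do not depend on $\epsilon$. Hence $\|D\Pi(o)\|=O(\epsilon)$.

Fix $\epsilon$, and then $r$, so small that $\Pi$ maps the closed ball $B(o,r)$ into $B(o,r/4)$. For starting points in this ball, lap durations are bounded above and away from zero. Each lap goes from a score below $c_0$ to a score above $c_N$.

**Smoothing.** Let $F$ be the convolution of $F^0$ with a smooth probability density supported in $(-\eta,\eta)$. For small $\eta$, it differs from $F^0$ only in the bands $|x-c_i|<\eta$, where it is a convex combination of $q_i$ and $q_{i+1}$.

Near a vertex, both targets move the score in the same direction at a speed bounded away from zero. Crossing a band thus takes time $O(\eta)$ and causes displacement $O(\eta)$. By induction over the edges, the smoothed laps converge to the original laps as $\eta\to0$, uniformly over $B(o,r)$. Fix $\eta$ so that they end in $B(o,r/2)$ and still cross $[c_0,c_N]$.

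**Noise.** For independent ratings with law $o$, (10) gives $h_k\to o$ almost surely. So, for every large $k$, some string of $k$ ratings gives $h_k\in B(o,r)$. Every finite string has positive probability under $F$.

Fix $\zeta>0$ and take $k$ large. Then $\sup_{j>k}\omega_j\le\zeta$. Conditionally on the chosen string, Doob's inequality and (2) show that, with probability at least $1/2$,

$$\sup_{n>k}\Big|\sum_{j=k+1}^n\omega_jW_j\Big|\le\zeta.$$

On this event, Gronwall's inequality keeps the process within $O(\zeta)$ of the deterministic lap started from any later position in $B(o,r)$. For small $\zeta$, the process completes that lap and returns to $B(o,r)$. By induction it does so forever, and its score does not converge. ∎

It remains to turn a zigzag into a loop. By Sard's theorem, there is a regular value of $A|_{[p_1,p_4]}$ strictly between the two sides of the inequality in Definition 4. Subtract a constant from $A$ so that this value is $0$. Let $p_-,p_0,p_+$ be the first three zeros on the segment. They are simple, with $A<0$ on $(p_-,p_0)$ and $A>0$ on $(p_0,p_+)$.

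**The lower half.** For $p\in[p_0,p_+]$ and $x\le0$ close to $0$, let $\pi(p,x)$ be the point of $[p,e_1]$ with score $x$. By (3), it exists, is unique, lies in $\Omega$ and depends smoothly on $(p,x)$.

Both $DA(p_-)(p-p_-)$ and $DA(p_-)(e_1-p_-)$ are negative. By compactness, there are a ball $B$ around $p_-$, a neighborhood $\mathcal N$ of $\{\pi(p,0):p\in[p_0,p_+]\}$, and $\kappa>0$ such that

$$DA(h)(q-h)\le-\kappa\qquad(h\in B,\ q\in\mathcal N). \tag{14}$$

For small $\delta>0$, the curve

$$\gamma(x)=\pi\big(p_++(x/\delta)(p_+-p_0),\,x\big),\qquad-\delta\le x\le0,$$

lies in $\mathcal N$. It runs from $p_0+O(\delta)$ to $p_+$ and satisfies $DA(\gamma)\gamma'=1$. Take a partition $-\delta=c_0<\dots<c_n=0$ and put $u_i=\gamma(c_i)$. If the partition is fine enough, $A$ has positive derivative along each $[u_{i-1},u_i]$. Choose $q_i\in\mathcal N\cap\Omega$ on the extension of this edge, slightly beyond $u_i$.

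Put $d_n=p_-$. For $i=n,\dots,1$, run $\dot h=q_i-h$ from $d_i$ until the score equals $c_{i-1}$, and call the resulting point $d_{i-1}$. By (14), the total time is at most $\delta/\kappa$ while the path stays in $B$. Its length is then $O(\delta)$, independently of the partition, so it does stay in $B$ for small $\delta$.

We have $d_0=p_-+O(\delta)$ and $u_0=p_0+O(\delta)$, and both points have score $-\delta$. Recall that $A<0$ on $(p_-,p_0)$, with simple zeros at the endpoints. For small $\delta$, it follows that $A<-\delta$ on $(d_0,u_0)$, with nonzero derivatives at its endpoints.

**The upper half.** Repeat the construction with $A$ replaced by $-A$, with $e_1$ replaced by $e_M$, and with $p_-$ and $p_+$ exchanged. This gives a rising path that starts at $u_n=p_+$, a falling path that ends at $d_n=p_-$, their common targets, and the top edge. The two halves form a loop, so Lemma 5 applies. ∎

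### E. Proof of Theorem 4

Theorems 1 and 3 give $4\Rightarrow1\Rightarrow2\Rightarrow3$. Throughout this section, let $A$ be a monotone rule without a zigzag.

Fix a nonempty level set $\Sigma=\{A=c\}\cap\Omega$. A **chart** is a set $S\times(-\eta,\eta)\subset\Omega$ in affine coordinates $(s,y)$, with $S$ open and convex, on which $\partial_yA>0$ and $\Sigma$ is the graph of a smooth function $\varphi:S\to(-\eta,\eta)$. In a chart, $A-c$ has the sign of $y-\varphi(s)$. Saddle points are the points where the Hessian $\varphi''$ is indefinite.

**Lemma 6.** *In every chart, $\varphi$ is convex or concave on each segment of $S$.*

*Proof.* Write $\varphi(t)$ for the restriction to a segment, and suppose that $\varphi'$ is not monotone. After reversing $t$ if necessary, $\varphi'$ attains its minimum over some $[t_1,t_3]$ at an interior point $t_2$, and is strictly larger at both ends.

For $\mu=\varphi'(t_2)$, the function $\psi(t)=\varphi(t)-\varphi(t_2)-\mu(t-t_2)$ is negative at $t_1$ and positive at $t_3$. Increase $\mu$ slightly. These signs persist, while now $\psi(t_2)=0$ and $\psi'(t_2)<0$. So $\psi$ takes the signs $-,+,-,+$ in that order. Choose four such points with $|\psi|$ small. The corresponding points on the line $y=\varphi(t_2)+\mu(t-t_2)$ lie in the chart and form a zigzag. ∎

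**Lemma 7.** *Near a saddle point, $\Sigma$ lies in a quadric.*

*Proof.* Work on a ball where $H=\varphi''$ is indefinite. By Lemma 6, $H(v,v)=0$ implies $\varphi'''(v,v,v)=0$. A polynomial that vanishes on the real null cone of an indefinite quadratic form is divisible by that form. Hence

$$\varphi'''(v,v,v)=3\lambda(v)H(v,v)$$

for a one-form $\lambda$. It is smooth, as one sees by evaluating on a basis of non-null vectors. Polarization gives $\varphi'''(v,v,w)=\lambda(w)H(v,v)+2\lambda(v)H(v,w)$.

Put $T(v,w)=(\partial_w\lambda)(v)-\lambda(v)\lambda(w)$. Differentiate the first identity in direction $w$ and the second in direction $v$. Comparing the results gives

$$\big(3T(v,w)-T(w,v)\big)H(v,v)=2T(v,v)H(v,w).$$

Thus $T(v,v)=0$ for null vectors $v$ with $H(v,\cdot)\ne0$, and these are dense in the null cone. So $T(v,v)=\kappa H(v,v)$ for a smooth function $\kappa$. Substitution gives $3T(v,w)-T(w,v)=2\kappa H(v,w)$, and hence $T=\kappa H$. In coordinates,

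$$\partial_j\lambda_i=\lambda_i\lambda_j+\kappa H_{ij}. \tag{15}$$

Equality of mixed partial derivatives in (15) yields

$$(\partial_l\kappa-\kappa\lambda_l)H_{ij}=(\partial_j\kappa-\kappa\lambda_j)H_{il}.$$

Since $H$ has rank at least two, $d\kappa=\kappa\lambda$.

By (15), $\lambda$ is closed, so $\lambda=-d\rho/\rho$ for a positive function $\rho$. Then $\kappa\rho$ is a constant $\kappa_0$, and (15) gives $\rho''=-\kappa_0H$. Thus $\rho=\ell-\kappa_0\varphi$ with $\ell$ affine. Along every line, the function $Z=\ell\varphi-\kappa_0\varphi^2/2$ satisfies

$$Z'''=\rho\varphi'''+3\rho'\varphi''=0.$$

So $Z$ is a polynomial of degree at most two, and the graph lies in $\{\ell(s)y-\kappa_0y^2/2-Z(s)=0\}$. This polynomial is nonzero, because its $y$-derivative on the graph is $\rho>0$. ∎

We next use the Tietze–Nakajima theorem [17]: a closed, connected, locally convex subset of Euclidean space is convex. It also applies to relatively closed subsets of $\Omega$. Indeed, join two points by a polygonal path in the set, intersect the set with the convex hull of that path, and apply the theorem to the component containing the path.

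**Lemma 8.** *If $A$ has no saddle point, then it is one-sided.*

*Proof.* By (3), moving straight toward $e_1$ or $e_M$ until the score equals $c$ retracts $\Omega$ continuously onto $\Sigma$. Hence $\Sigma$ is connected, and so are $\{A\ge c\}\cap\Omega$ and $\{A\le c\}\cap\Omega$.

Every Hessian $\varphi''$ is semidefinite. Call a point *positive* or *negative* if its Hessian is nonzero and has that sign. These are disjoint open conditions that do not depend on the chart.

No chart contains both types. Given a positive point over $s_1$ and a negative point over $s_2$, perturb $s_2$ and then $s_1$ so that $s_2-s_1$ lies in the kernel of neither Hessian. This contradicts Lemma 6. Thus $\varphi$ is convex or concave on the whole of every chart.

For a hyperplane $\mathcal P$, let $E_{\mathcal P}$ be the set of points of $\Sigma$ whose affine tangent hyperplane is $\mathcal P$. It is relatively closed. In a chart around one of its points, with $\mathcal P=\{y=0\}$, it is the set of minimizers of a convex function or of maximizers of a concave function. It is therefore locally convex, and its components are convex.

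Suppose that $\Sigma$ contains both types. Take a smooth path in $\Sigma$ from a positive point to a negative point. Let $t_1$ be the supremum of the times at which the path is positive, and let $t_2$ be the infimum of the later times at which it is negative. The Hessian vanishes between these times, so the tangent hyperplane is a constant $\mathcal P$ on $[t_1,t_2]$. The two endpoints are thus joined by a segment in $E_{\mathcal P}$, possibly a single point. A thin convex neighborhood of this segment is a chart that contains both types, a contradiction.

Hence only one type occurs. One of the two sides of $\Sigma$ is then locally convex, and therefore convex. ∎

The set of saddle points is open. If it is nonempty, Lemma 7 shows that $A$ is exceptional. If it is empty, Lemma 8 shows that $A$ is one-sided. This proves $3\Rightarrow4$. ∎

### F. Proofs of Theorems 5–7

**Proof of Theorem 5.** The rule is monotone. If $w$ is convex or concave, then so is $A_w$, and Theorem 1 applies. Suppose that $w''$ takes both signs. By Theorem 3, it suffices to find a zigzag.

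Assume that there is none. For $f(t)=A_w(h+tv)$, the equalities $f'(0)=f''(0)=0$ then imply $f'''(0)=0$. Indeed, in a chart over the tangent hyperplane, a zero of $f-f(0)$ of exact order three gives such a zero of $\varphi$, contrary to Lemma 6.

Choose $h\in\Omega$ with $w''(S_2)=0$ and $w''(S_1)w''(S_3)<0$. Put

$$\kappa_m=\frac{w''(S_m)}{w'(S_m)^2},\qquad\chi_m=\frac{w'''(S_m)}{w'(S_m)^3},\qquad r=\sqrt{-\kappa_1/\kappa_3}.$$

Move only $S_1,S_2,S_3$, with velocities $\eta_m/w'(S_m)$, where $\eta=(1,\,-1\mp r,\,\pm r)$. For both signs we have $f'(0)=f''(0)=0$, so

$$\chi_1-(1\pm r)^3\chi_2\pm r^3\chi_3=0.$$

Adding the two equations gives $\chi_1=(1+3r^2)\chi_2$. As $S_3$ increases to the next zero of $w''$, $r$ tends to infinity. Therefore $\chi_2=\chi_1=0$.

The same argument applies at every point of the component of $\{w''\ne0\}$ that contains $S_1$. So $w''$ is a nonzero constant on that component. This is impossible, because $w''$ vanishes at its left endpoint. ∎

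**Proof of Theorem 6.** For small $\theta>0$, consider the plane of histograms with coordinates $(s,y)$ given by

$$S_1=1-\tau+\theta(s-10),\qquad S_2=\tfrac12+\theta(y-2s),\qquad S_3=\tau+\theta(s+10).$$

If $M\ge5$, set $S_4=\tau/2-\theta y$, and let any further $S_m$ be strictly decreasing constants in $(0,\tau/2)$. For $|s|,|y|\le30$ and small $\theta$, these histograms lie in $\Omega$, and

$$A_w=\frac52+\frac{\theta}{1-2\tau}\,X(s,y),\qquad X(s,y)=y-(s-10)^++(-s-10)^+.$$

Take

$$u_0=(9,-3),\quad u_1=(19,9),\quad u_2=(11,4),\quad d_i=-u_{2-i},\quad q_1=-q_2=(29,21).$$

The three levels of $X$ are $-3,0,3$. We have $u_1=(u_0+q_1)/2$ and $d_0=d_1+(q_1-d_1)/6$. On the three lower edges, $X$ is piecewise linear with the following values.

| Edge | Start | Breakpoint | End |
|---|---|---|---|
| $d_1\to d_0$ | $0$ | none | $-3$ |
| $d_0\to u_0$ | $-3$ | $-3.95$ at $s=-10$ | $-3$ |
| $u_0\to u_1$ | $-3$ | $-1.8$ at $s=10$ | $0$ |

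The upper edges are their reflections through the origin, and $X$ is odd. No vertex has $|s|=10$, so $A_w$ is affine near each vertex. This verifies (L1)–(L3), and Lemma 5 applies.

For $M\ge5$, the mean $1+\sum_mS_m$ is constant on the plane, and the response takes its values in the plane. Applying the mean to (10) proves the last claim. ∎

**Proof of Theorem 7.** One-sided monotone rules are stable by Theorem 1. On $\mathcal O$, a polynomial $Q$ of degree at most two can be written as a quadratic form, so it is pairwise. The process with rule $g\circ Q$ and response $F$ is the process with rule $Q$ and response $F\circ g$. It converges by Theorem 2.

Conversely, suppose that $A$ is neither oscillatory nor one-sided. By Theorem 4 it is exceptional. In affine coordinates on $\mathcal O$, write $A=g\circ Q$ with real polynomials and with $\deg Q$ minimal. Then $Q$ is indecomposable: it is not a univariate polynomial of degree at least two composed with another polynomial.

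We use the following form of the Bertini–Krull theorem [18]. A real indecomposable polynomial in at least two variables is indecomposable over $\mathbb C$, and $Q-c$ is irreducible over $\mathbb C$ for all but finitely many $c$.

Since $DQ\ne0$ on $\Omega$, we can choose such a $c$ whose level meets the open set in the definition of exceptionality. An open piece of the smooth real hypersurface $\{Q=c\}$ then lies in a quadric. This piece is Zariski dense in the irreducible complex hypersurface, so $Q-c$ divides the polynomial of the quadric. Hence $\deg Q\le2$. ∎

### G. Proof of Theorem 8

Sections B and C use the law of the process only through Lemma 1, so it suffices to prove that lemma under (7).

The series $\sum\omega_{k+1}(e_{R_{k+1}}-p(x_k,Y_k))$ converges almost surely, as it is an $L^2$-bounded martingale plus a summable error. The argument of (10), with $p(x_k,Y_k)$ in place of $F(x_k)$, shows that $h_k$ eventually lies in a fixed compact convex subset of $\Omega$.

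Let $\mathcal T_x$ be the transition operator of the chain with $x$ held fixed. By irreducibility, the Poisson equation

$$U(x,\cdot)-\mathcal T_xU(x,\cdot)=p(x,\cdot)-F(x)$$

has a unique solution with $\pi_x$-mean zero. By Cramer's rule, $\pi_x$, $F$ and $U$ are $C^2$ in $x$. In particular, $F$ is a response. We can write

$$W_{k+1}=N_{k+1}+U(x_k,Y_k)-U(x_k,Y_{k+1})+O(\varepsilon_k),$$

where $(N_k)$ is a bounded martingale difference sequence.

Let $D_k$ be the identity, or let $D_k=DV(h_k)$ with $V$ modified as in Lemma 1. In $\sum\omega_{k+1}D_kW_{k+1}$, the martingale and error contributions converge. After summation by parts, the remaining contribution consists of a convergent telescoping series and the terms

$$\omega_{k+2}D_{k+1}U(x_{k+1},Y_{k+1})-\omega_{k+1}D_kU(x_k,Y_{k+1}).$$

These terms are eventually $O(|\omega_{k+2}-\omega_{k+1}|+\omega_{k+1}^2)$, and so they are summable. Hence $\sum\omega_{k+1}D_kW_{k+1}$ converges almost surely. This gives the convergence of $\sum\omega_kW_k$ and, by Taylor's formula, (9). ∎
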